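# A short proof that bounded mind change learning from texts does not yield classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain (2001) answered a question of Smith, Wiehagen and Zeugmann (1997) as follows. For every $m$, some indexed family is learnable from texts with $m$ mind changes and no fewer, but has no finite partition which, together with the complement of the family, can be classified from texts. We give a short, self-contained proof. Our family consists of $N$ and its first $m$ nonempty initial segments. With this choice, one construction of a text gives both the mind change lower bound and the impossibility of classification. No locking sequences are needed.

## 1 Introduction

In the model of Gold (1967), a machine reads a *text*, which lists the members of an unknown language, and produces a guess after each item. A learner's guesses must settle on a grammar for the language. A classifier is given finitely many classes in advance, and its guesses must settle on the number of the class containing the language (see Wiehagen and Smith (1995)). Both tasks can also be posed for *informants*, which supply the nonmembers as well.

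For informants, Smith, Wiehagen and Zeugmann (1997) linked the two tasks. An indexed family learnable with $m$ mind changes can be cut into $m+1$ parts so that these parts and the complement of the family are classifiable. They asked whether the same is true for texts. Jain (2001) showed that it fails at every level of the mind change hierarchy, however many parts are allowed.

Jain's witnesses are finite chains of infinite languages, and his proof makes two separate constructions. The first establishes a locking sequence lemma in the style of Blum and Blum (1975), by interleaving forced mind changes with an enumeration of the language. A cardinality argument then rules out classification. The second construction climbs the chain to obtain the mind change lower bound.

We use instead the family

$$\{0\},\quad \{0,1\},\quad \dots,\quad \{0,\dots,m-1\},\quad N.$$

Given a machine, list $0,1,2,\dots$ in order, repeating each number until the machine has settled. The first $m$ steps make a learner name $m$ finite languages before it names $N$. Every later step makes a classifier say "outside the family", although the language being listed is $N$. Thus one construction replaces both of Jain's, and $m=0$ needs no separate treatment.

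Texts of this kind are old. Gold (1967) used them to show that a class containing all finite languages and an infinite one is not learnable. The closest work on classification is by Case, Kinber, Sharma and Stephan (2004). As we recall their argument, they use such a text to show that a class classifiable against its complement is determined by its finite members. Non-classifiability can also be deduced from the topological characterization of decidability in the limit by Baltag, Gierasimczuk and Smets (2016). Either result, applied to Jain's witnesses, still leaves the mind change bound to a second construction. Our contribution is to choose the witnesses so that Gold's text does all the work. The proof below relies on none of these results.

## 2 Notation and criteria

Let $N=\{0,1,2,\dots\}$, let $2^N$ be its power set, and let $F_k=\{0,\dots,k\}$. A *grammar* for $L\subseteq N$ is an index of $L$ in a fixed acceptable numbering of the r.e. sets. An *indexed family* is a class $\{L_0,L_1,\dots\}$ for which the relation $x\in L_i$ is decidable. Repetitions are allowed in this list.

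A *text* is an infinite sequence over $N\cup\{\#\}$. The *content* of a finite or infinite sequence is the set of numbers occurring in it, and a *text for $L$* is a text with content $L$. We write $T[t]$ for the first $t$ items of $T$, $|\sigma|$ for the length of $\sigma$, and $\Lambda$ for the empty sequence.

A *machine* $\mathbf M$ is a computable map from finite sequences to $N\cup\{?\}$. It *converges* on $T$ if some number, written $\mathbf M(T)$, equals $\mathbf M(T[t])$ for all large $t$. A *mind change* on $T$ is a $t$ with $?\neq \mathbf M(T[t])\neq \mathbf M(T[t+1])$. Our negative results do not use the computability of $\mathbf M$.

**Definition 1 (Gold (1967), Case and Smith (1983))** $\mathbf M$ *identifies* $\mathcal L$ if, on each text for each $L\in\mathcal L$, it converges to a grammar for $L$. We write $\mathcal L\in\mathbf{TxtEx}_m$ if some machine identifies $\mathcal L$ with at most $m$ mind changes on each such text.

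**Definition 2 (Wiehagen and Smith (1995), Smith, Wiehagen and Zeugmann (1997))** Let $\mathcal L_1,\dots,\mathcal L_q\subseteq 2^N$ be pairwise disjoint. $\mathbf M$ *classifies* $(\mathcal L_1,\dots,\mathcal L_q)$ if, for each $j$, it converges to $j$ on each text for each member of $\mathcal L_j$. We write $(\mathcal L_1,\dots,\mathcal L_q)\in\mathbf{TxtCL}$ if some machine does so.

## 3 Results

The following lemma is the only construction we need. It collects a machine's final answers on $F_0,F_1,\dots$ along a single text for $N$.

**Lemma 3** *For every machine $\mathbf M$ there are a text $T$ for $N$, texts $T_k$ for $F_k$, and numbers $t_0<t_1<\cdots$ such that $\mathbf M(T[t_k])=\mathbf M(T_k)$ whenever $\mathbf M$ converges on $T_k$.*

PROOF. Let $\sigma_0=\Lambda$. Given $\sigma_k$ with content $\{x\mid x<k\}$, let $T_k=\sigma_k\,k\,k\,k\cdots$, which is a text for $F_k$. Choose $t_k>|\sigma_k|$, and if $\mathbf M$ converges on $T_k$, choose it so large that $\mathbf M(T_k[t_k])=\mathbf M(T_k)$. Let $\sigma_{k+1}=T_k[t_k]$, which extends $\sigma_k$ and has content $F_k$. Then $T=\bigcup_k\sigma_k$ is a text for $N$, and $T[t_k]=T_k[t_k]$ for all $k$. ∎

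**Theorem 4 (Jain (2001))** *For every $m\in N$ there is an indexed family $\mathcal L$ such that*

(a) $\mathcal L\in\mathbf{TxtEx}_m$,

(b) $\mathcal L\notin\mathbf{TxtEx}_n$ *for every $n<m$,*

(c) $(\mathcal L_1,\dots,\mathcal L_p,\,2^N-\mathcal L)\notin\mathbf{TxtCL}$ *for every $p$ and every partition of $\mathcal L$ into possibly empty classes $\mathcal L_1,\dots,\mathcal L_p$.*

PROOF. Let $\mathcal L=\{F_k\mid k<m\}\cup\{N\}$. This is a finite class of recursive sets, hence an indexed family.

(a) Fix grammars $g_k$ for $F_k$, $k<m$, and $g_m$ for $N$. Output $g_{\min(x,m)}$, where $x$ is the largest number seen so far, or $0$ if there is none. The subscript never decreases, so it changes at most $m$ times. It ends at $k$ on a text for $F_k$, $k<m$, and at $m$ on a text for $N$.

(b) Suppose $\mathbf M$ identifies $\mathcal L$, and apply Lemma 3. For each $k<m$, $\mathbf M(T[t_k])$ is a grammar for $F_k$, while $\mathbf M(T)$ is a grammar for $N$. So $\mathbf M$ outputs $m+1$ different numbers on $T$, and makes at least $m$ mind changes.

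(c) Suppose $\mathbf M$ classifies the tuple, and apply Lemma 3. For each $k\ge m$ we have $F_k\notin\mathcal L$, so $\mathbf M(T[t_k])=p+1$. But $T$ is a text for $N\in\mathcal L$, so $\mathbf M$ must converge on $T$ to a number at most $p$, a contradiction. ∎

In Jain (2001), Theorem 7 is the case $m=0$, Theorem 8 is the case $m\geq1$, and Corollary 10 is the case $p=m+1$. That paper also observes that the family can be taken infinite. This follows from the same proof.

**Corollary 5** *Theorem 4 holds with an infinite indexed family.*

PROOF. Write $2L=\{2x\mid x\in L\}$. With $\mathcal L$ as above, let

$$\mathcal L'=\{2L\mid L\in\mathcal L\}\cup\{\{2i+1\}\mid i\in N\},$$

which is an infinite indexed family. For (a), output $?$ until a number appears. If that number is odd, output a fixed grammar for its singleton from then on. If it is even, run the learner above on the halved data, using grammars for the doubled languages.

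For (b) and (c), list $2k$ in place of $k$ in Lemma 3. Since $2N\in\mathcal L'$, and $2F_k\in\mathcal L'$ exactly when $k<m$, both arguments apply unchanged. ∎

The argument for (c) also covers Jain's own witnesses. Listing the elements of an infinite set $A$ in place of $0,1,2,\dots$ proves (c) for every class that contains $A$ and only finitely many finite sets.

## 4 Acknowledgements

The theorem is due to Jain, and the idea behind Lemma 3 is due to Gold. The learner in (a), and the forcing of one conjecture per member of a chain in (b), are standard and also appear in Jain's proof.
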